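# Sharp Limits of Group Lasso Pruning for Ridge Polynomial Neural Networks on Hölder Classes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Group Lasso regularization is used to prune ridge polynomial neural networks (RPNNs), and Fan, Peng, Li and Lin gave convergence theorems for a smoothed version of it. We determine how far such pruning can go for $r$-Hölder targets on the $n$-dimensional cube. For fixed $n\ge2$ and $r>0$, the best worst-case error with $N$ remaining summing units, or with Group Lasso penalty at most $N$, has exact order $(N\log N)^{-r/n}$. Thus one layer of products with bounded real weights attains the lower bound given by Warren's theorem, including its logarithm. For networks of order $k$, the exact rate is $(k^2\log k)^{-r/n}$ when $n\ge3$ and $k^{-r}$ when $n\le2$. We also show that the smoothed gradient method misses this logarithm. For $n\ge2$, take $A$ noiseless grid samples, a fixed regularization coefficient, a small smoothing parameter and a sufficiently large order, and normalize the penalty to vanish at zero. From any fixed initial weights, monotone training then ends, for some target, above the minimum of its objective by a factor of order at least $(\log A)^{2r/(2r+n)}$.

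**INDEX TERMS** Approximation rate, high order neural networks, lower bound, pruning, ridge polynomial neural network, smoothing Group Lasso.

## I. INTRODUCTION

High order neural networks obtain their nonlinearity from multiplication. A Pi-Sigma neural network multiplies several affine functions of the input. The ridge polynomial neural network (RPNN) of Shin and Ghosh [1] adds one such product of each length $1,\dots,k$. RPNNs are universal approximators, but a network of order $k$ has $k(k+1)/2$ summing units, so it is natural to prune it.

Fan, Peng, Li and Lin [2] prune RPNNs by gradient descent with a smoothed Group Lasso penalty. They give conditions under which the objective decreases and the weights converge to a stationary point. Two questions remain. How small can a pruned RPNN be at a given accuracy? How close does the algorithm come to the best value of its objective?

Consider targets of smoothness $r$ in $n\ge2$ variables. The classical approach approximates the target by a polynomial and writes that polynomial as a sum of ridge functions. It gives the error $k^{-r/(n-1)}$, which is also the exact order for sums of $k$ arbitrary ridge functions on $L^2$ Sobolev classes [3]. Kumar [4] showed that, over the complex numbers, a sum of many powers of linear forms is a limit of sums of very few long products. A real version of this device, which we use below, gives the error $N^{-r/n}$ with $N$ units. On the other side, Warren's count of sign patterns [5], [6] leads only to the lower bound $(N\log N)^{-r/n}$.

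For ReLU networks, such a logarithm can be gained. Yarotsky [7] did this for univariate Lipschitz functions. The optimal rate in width and depth was obtained by Shen, Yang and Zhang [8] for $r\le1$ and by Nagler [9] for every $r$. Circuits with absolute value gates also beat the classical rates [10]. These constructions compose nonlinear maps and reuse intermediate values. An RPNN can do neither, since it has one layer of products and uses each summing unit once. We know of no published construction that gains the logarithm for sums of products of affine functions.

Our contributions are the following.

(i) For $n\ge2$ we construct RPNNs with $N$ units, bounded real weights and uniform error $O((N\log N)^{-r/n})$. This is the main result. It matches the standard lower bound, which we extend to networks of any order whose penalty is at most $N$.

(ii) We find the exact rate in terms of the order $k$ in every dimension. On Hölder classes, optimal pruning saves a square root for $n=1$, a logarithm for $n=2$, and only a constant factor for $n\ge3$.

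(iii) For $n\ge2$, noiseless grid samples and large order, we find the exact order of the worst-case minimum of the penalized objective. The smoothed gradient method, started from fixed weights, cannot come within a constant factor of it.

The construction follows the idea of Shannon and Lupanov [11], [12] of listing all short bit patterns in a table. The difficulty is to select from the table with a product of real affine functions. We build products that imitate independently prescribed exponentials near many lattice points, at a constant cost per point. Multiplied by a fixed Gaussian weight, each exponential selects one of polynomially many positions, and so carries logarithmically many bits.

Section II describes the network and the targets, and Section III recalls the learning algorithm. Section IV states the theorems, Section V gives two examples, and Section VI concludes. The proofs are in the Appendix.

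## II. NETWORK STRUCTURE AND TARGET CLASS

### A. RIDGE POLYNOMIAL NEURAL NETWORK (RPNN)

For $x\in[0,1]^n$ put $\bar x=(1,x)$. An RPNN of order $k$ has weight vectors $w_{ij}\in\mathbb R^{n+1}$, $1\le j\le i\le k$, one for each summing unit. Its output is

$$
y_w(x)=g(\varphi_w(x)),\qquad \varphi_w=\sum_{i=1}^kP_i,\qquad P_i(x)=\prod_{j=1}^i\langle w_{ij},\bar x\rangle ,\tag{II.1}
$$

where $g$ is the activation function. We call $P_i$ the $i$th module. A module is pruned if all its weights are zero. The number of summing units in the remaining modules is denoted by $\operatorname{size}(w)$.

### B. HÖLDER TARGETS

Write $r=r_0+r_1$, where $r_0\ge0$ is an integer and $0<r_1\le1$. Let $\mathcal H$ consist of the functions on $\mathbb R^n$ whose derivatives of order at most $r_0$ are bounded by $1$, and whose derivatives of order $r_0$ are $r_1$-Hölder with constant $1$. The targets are $g(f)$ with $f\in\mathcal H$. For a set $\mathcal W$ of networks and $1\le p\le\infty$, define

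$$
\mathcal E_p(\mathcal W)=\sup_{f\in\mathcal H}\ \inf_{w\in\mathcal W}\|g(f)-y_w\|_{L^p([0,1]^n)}.\tag{II.2}
$$

## III. BATCH GRADIENT LEARNING WITH GROUP LASSO PENALTY

### A. THE ORIGINAL AND SMOOTHED PENALTIES

For $\alpha>0$, the smoothing function of [2] is $h(z)=\|z\|$ if $\|z\|>\alpha$, and $h(z)=\|z\|^2/(2\alpha)+\alpha/2$ otherwise. The value $\alpha=0$ will denote the original Group Lasso, $h(z)=\|z\|$. We use the penalty

$$
\Omega(w)=\sum_{i=1}^k\sum_{j=1}^i\big(h(w_{ij})-h(0)\big).\tag{III.1}
$$

Subtracting $h(0)$ makes pruned units free and does not change the algorithm. Note that

$$
\max\{0,\|z\|-\alpha/2\}\le h(z)-h(0)\le\|z\|.\tag{III.2}
$$

### B. THE LEARNING ALGORITHM

Given samples $x^a$ with outputs $O^a=g(f(x^a))$, $1\le a\le A$, the objective is

$$
E_f(w)=\frac12\sum_{a=1}^A\big(O^a-y_w(x^a)\big)^2+\lambda\Omega(w).\tag{III.3}
$$

For $\alpha>0$, the algorithm of [2] is

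$$
w^{m+1}=w^m-\eta\nabla E_f(w^m),\qquad m=0,1,2,\dots\tag{III.4}
$$

The initial weights $w^0$ and the learning rate $\eta>0$ are arbitrary, but do not depend on $f$.

## IV. THEOREMS OF APPROXIMATION AND TRAINING

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $n$, $r$ and $g$. In Theorem 3 they may also depend on $\lambda$. We use the following assumptions.

*Assumption A1:* The activation $g$ is twice continuously differentiable, and $g'$ is positive and bounded.

*Assumption A2:* $0\le\alpha\le c_n$, where $c_n=1/(2\sqrt{n+1})$.

*Assumption A3:* The coefficient $\lambda>0$ is fixed. The samples form the grid $\{0,1/A_1,\dots,(A_1-1)/A_1\}^n$, and $A=A_1^n$ is sufficiently large.

*Assumption A4:* $E_f(w^{m+1})\le E_f(w^m)$ for all $m$ and all $f\in\mathcal H$.

Assumption A1 covers the logistic function, $\tanh$ and the identity. Assumption A4 is the conclusion of the monotonicity theorem of [2]. It holds for all small $\eta$, because $E_f$ is coercive and has a locally Lipschitz gradient, uniformly in $f$.

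**Theorem 1:** *Let $n\ge2$ and $N\ge2$, and assume A1 and A2.*

*(i) For every $f\in\mathcal H$ there is a network with $\operatorname{size}(w)\le N$, $\Omega(w)\le N$ and all $\|w_{ij}\|\le C$ such that*
$$\|g(f)-y_w\|_{L^\infty}\le C(N\log N)^{-r/n}.$$
*If $n\ge3$, its order is at most $C\sqrt N$.*

*(ii) There is $f\in\mathcal H$ such that every network, of any order, with $\operatorname{size}(w)\le N$ or $\Omega(w)\le N$ satisfies*
$$\|g(f)-y_w\|_{L^1}\ge c(N\log N)^{-r/n}.$$

**Theorem 2:** *Assume A1, and let $1\le p\le\infty$ and $k,N\ge2$. Then*

$$
\mathcal E_p(\text{order }k)\asymp
\begin{cases}k^{-r},&n=1,2,\\ (k^2\log k)^{-r/n},&n\ge3.\end{cases}
$$

*For $n=1$, also $\mathcal E_p(\operatorname{size}\le N)\asymp N^{-r}$.*

**Theorem 3:** *Let $n\ge2$ and assume A1–A3. Put $N_A=\lceil A^{n/(2r+n)}\rceil$, and fix any order $k\ge N_A$.*

*(i) $\displaystyle\sup_{f\in\mathcal H}\min_wE_f(w)\asymp N_A(\log A)^{-2r/(2r+n)}$.*

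*(ii) Let $\alpha>0$. For all $w^0$, $\eta$ and $m$, some $f\in\mathcal H$ satisfies $E_f(w^m)\ge cN_A$. If A4 holds, then a single $f\in\mathcal H$ satisfies $\lim_mE_f(w^m)\ge cN_A$, and hence*
$$\lim_{m\to\infty}E_f(w^m)\ge c(\log A)^{2r/(2r+n)}\min_wE_f(w).$$

## V. ILLUSTRATIVE EXAMPLES

### A. EXAMPLE 1: THE SAVING FROM PRUNING

Table 1 inverts Theorems 1 and 2. In the plane, a pruned network of high order is asymptotically smaller than every full network with the same worst-case accuracy. From three dimensions on, this advantage is at most a constant factor.

**TABLE 1.** Exact order of the number of summing units needed for worst-case error $\varepsilon$.

| Dimension | Full network | Optimally pruned network |
|---|---|---|
| $n=1$ | $\varepsilon^{-2/r}$ | $\varepsilon^{-1/r}$ |
| $n=2$ | $\varepsilon^{-2/r}$ | $\varepsilon^{-2/r}/\log(1/\varepsilon)$ |
| $n\ge3$ | $\varepsilon^{-n/r}/\log(1/\varepsilon)$ | $\varepsilon^{-n/r}/\log(1/\varepsilon)$ |

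### B. EXAMPLE 2: LIPSCHITZ TARGETS ON THE SQUARE

Take $n=2$, $r=1$ and $k\ge\sqrt A$ under A1–A4. Every target admits weights with objective $O(\sqrt{A/\log A})$. For some target, however, the iterates (III.4) keep the objective above $c\sqrt A$ forever. The constant $c$ does not depend on $k$, so starting from a larger network does not remove the gap.

## VI. CONCLUSION

We have found the exact accuracy of pruned and full RPNNs on Hölder classes in fixed dimension. The results bound what any pruning method can achieve. They also show that, for fixed initial weights, the convergence theorems of [2] cannot be strengthened to a constant-factor guarantee for the objective.

The construction is an existence result. Its constants are large, and its bounded weights must be specified very precisely. We have not determined the planar rate when size and order are restricted simultaneously, or the least number of modules needed for the optimal rate.

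## APPENDIX

Part A proves Theorem 1(ii), Parts B–D prove Theorem 1(i), and Part E proves Theorems 2 and 3. Letters such as $a,j,m,p$ are reused locally, and $\mathrm i$ is the imaginary unit. We may assume that $N$ and $k$ are large, since the other cases follow by changing constants. By A1,

$$
c\min\{1,|s-t|\}\le|g(s)-g(t)|\le C|s-t|\qquad(|s|\le1,\ t\in\mathbb R).\tag{VII.1}
$$

### A. THE LOWER BOUND

**Lemma 1:** *For every order and every $N$ there is a continuous map $w\mapsto w^\sharp$ such that $\|\varphi_w-\varphi_{w^\sharp}\|_\infty\le4(3/4)^{\sqrt N}$ and $\operatorname{size}(w^\sharp)\le N+2\Omega(w)/c_n$.*

*Proof:* Put $t_i=(c_ni)^{-1}\sum_j\|w_{ij}\|$. The inequality of arithmetic and geometric means gives $|P_i|\le(t_i/2)^i$ on the cube. For $i>\sqrt N$, multiply the weights of module $i$ by $\min\{1,2(t_i-1)_+\}$.

A module changes only if $t_i<3/2$, and then by at most $(3/4)^i$. A surviving module with $i>\sqrt N$ has $t_i>1$, so it contributes at least $c_ni/2$ to $\Omega(w)$ by (III.2) and A2. The modules with $i\le\sqrt N$ have at most $N$ units in total. □

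**Lemma 2 (Warren [5]):** *If $M\ge W$, then $M$ real polynomials of degree at most $\delta$ in $W$ variables, where $\delta\ge1$, realize at most $(8e\delta M/W)^W$ sign vectors in $\{-1,0,1\}^M$.*

Warren's bound $(4e\delta M/W)^W$ counts nonzero signs. The stated form follows by shifting each polynomial up and down by a small constant.

*Proof of Theorem 1(ii):* Fix a smooth $b_0:\mathbb R^n\to[0,1]$ that is supported in $(0,1)^n$ and equals $1$ on $[1/3,2/3]^n$. For real $D\ge1$ put $I=\{0,\dots,\lfloor D\rfloor-1\}^n$ and $M=|I|$. If $c_0$ is a small constant, then

$$
f_\sigma(x)=c_0D^{-r}\sum_{i\in I}\sigma_ib_0(Dx-i)\tag{VII.2}
$$

belongs to $\mathcal H$ for all $\sigma\in[-1,1]^I$. Take any $D$ with $C_0N\log N\le D^n\le2C_0N\log N$.

Let $N'=\lceil(1+2/c_n)N\rceil$. A network of size at most $N'$ has at most $2^{N'}$ possible sets of remaining modules. For each set, the $M$ values $\varphi_w((i+\tau)/D)$ are polynomials of degree at most $2N'$ in at most $(n+1)N'+n$ variables $(w,\tau)$. By Lemma 2, at most $e^{M/16}$ sign vectors occur in total, provided $C_0$ is large.

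A random $\sigma\in\{\pm1\}^I$ agrees with a given sign vector in more than $3M/4$ places with probability at most $e^{-M/8}$. Hence some $\sigma$ differs from all of them in at least $M/4$ places. Together with Lemma 1, this shows the following. If $\operatorname{size}(w)\le N$ or $\Omega(w)\le N$, then for every $\tau\in[1/3,2/3]^n$,

$$
|f_\sigma-\varphi_w|\ge\tfrac12c_0D^{-r}\quad\text{at no fewer than }M/4\text{ of the points }(i+\tau)/D.\tag{VII.3}
$$

Now integrate over $\tau$ and use (VII.1). □

### B. PRODUCTS OF REAL AFFINE FUNCTIONS

On a given cube, a *$K$-product* is a product of at most $K$ real affine functions whose modulus on the cube is at most $e^K$. This notion is preserved by rescaling and by passing to a subcube. When $K$ is understood, we call a polynomial *simple* if it is a sum of $O(1)$ many $O(K)$-products. A product of boundedly many simple polynomials is simple. We write $T_m$ for the Chebyshev polynomial of degree $m$.

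**Lemma 3:** *Let $\phi(x)=\sum_\xi c_\xi e^{\mathrm i\langle\xi,x\rangle}$ be a real-valued finite sum on $[0,1]^{n'}$, where $n'\le n$ and all $\|\xi\|\le m$.*

*(i) Suppose that the $\xi$ are parallel, $m=O(K)$ and $\sum|c_\xi|\le e^{O(K)}$. For any fixed $C$, the function $\phi$ is within $e^{-CK}$ of a simple polynomial.*

*(ii) Suppose that $1\le\log m\le l\le m$, $ml\le K$ and $\sum|c_\xi|\le e^l$. Then $\phi$ is within $e^{-l}$ of a sum of $O(1+m^{n'}/K)$ many $O(K)$-products.*

*Proof:* (i) Taylor expansion gives a real polynomial $p$ of degree at most $m'=O(K)$ in one linear form, with the required accuracy. Rescale the range of this form to $[-1,1]$, and choose $B=e^{O(K)}$ with $B>\max|p|$. Then

$$
p=(BT_{m'}+p)-BT_{m'}.\tag{VII.4}
$$

Both terms alternate in sign at the $m'+1$ extremal points of $T_{m'}$. They therefore split into real affine factors.

(ii) Replace each exponential by its Taylor polynomial of degree $m'=O(m)$, where $4\mid m'$ and $m'\ge m$, and take real parts. Within $e^{-l}/2$, this gives $\sum_\xi p_\xi(\langle a_\xi,x\rangle)$ with unit vectors $a_\xi$ and $\sum_\xi\max_{[-n,n]}|p_\xi|\le2e^l$.

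Polynomials of degree at most $m'$ on the unit sphere form a space of dimension $M=O(m^{n'-1})$. Interpolation nodes $a_1,\dots,a_M$ that maximize the modulus of the determinant have Lagrange functions bounded by $1$. Interpolating in the direction rewrites our sum as $\sum_{j\le M}p_j(\langle a_j,x\rangle)$, with $|p_j|\le2e^l$ on $[-n,n]$.

We now use a real form of Kumar's device [4]. Put $R=e^{C'l}$, $\epsilon=R^{-2m'}$ and $p_0(t)=T_{m'}(t/R)$, with $C'$ large. On $[-R,R]$ we have $\epsilon|p_j|\le2\epsilon e^l(2R)^{m'}<1$, so $p_0+\epsilon p_j$ has only real zeros. On $[-n,n]$ we have $p_0=1+O(m/R)$.

Divide the indices into $O(1+m^{n'}/K)$ groups $J$ of size at most $\lceil K/m\rceil$. With $t_j=\langle a_j,x\rangle$,

$$
\frac1\epsilon\Big[\prod_{j\in J}(p_0+\epsilon p_j)(t_j)-\prod_{j\in J}p_0(t_j)\Big]
=\sum_{j\in J}p_j(t_j)+O\big(M^2e^{2l}(m/R+\epsilon)\big).
$$

Since $M,m\le e^{O(l)}$, these errors total at most $e^{-l}/2$ when $C'$ is large. Each of the two terms on the left has $O(K)$ factors and modulus at most $2/\epsilon=e^{O(K)}$. □

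The next lemma uses the Bernstein–Szegő form of a polynomial with real zeros [13, Sec. 2.6].

**Lemma 4:** *For each integer $q\ge2$ there are constants $\kappa,C$ with the following property. For every integer $L\ge1$ and all $a_j,b_j\in[-1,1]$, $0\le j\le L$, some real polynomial $p$ of degree at most $CL$ has only real zeros and satisfies*

$$
|p(j+u)-e^{a_j+b_ju}\cos\kappa u|\le C|u|^q\qquad(0\le j\le L,\ |u|\le1).\tag{VII.5}
$$

*Proof:* We begin with an interpolation fact. Let $M$ be a positive integer. At $1$-separated points of $\mathbb R/2\pi M\mathbb Z$, prescribe derivatives of orders $0,\dots,q-1$, each of modulus at most $\epsilon$. Then these are the derivatives of $\tau\mapsto G(e^{\mathrm i\tau/M})$ for a polynomial $G$ with $\deg G\le C_1M$ and $|G|\le C_1\epsilon$ on the unit circle. Here $C_1$ is an integer depending only on $q$.

To see this, realize the data by disjoint smooth bumps whose derivatives through order $q$ are $O(\epsilon)$. Convolve with a Jackson kernel of degree at most $C_2M$, whose first absolute moment in $\tau$ is $O(1/C_2)$. For a large integer $C_2$, the data change by at most $\epsilon/2$. Repeating with the residual data and summing gives an exact trigonometric interpolant of modulus $O(\epsilon)$. Applying this to the data multiplied by $e^{-\mathrm iC_2\tau}$, and multiplying back, removes the negative frequencies.

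Let $\nu$ be a positive integer to be chosen. Put $\kappa=\nu C_1$, $M=4\kappa L$ and $\tau(t)=M\arccos(t/M)$. On $[-1,L+1]$ we have $1+\tau'=O(\kappa^{-2})$, and the derivatives of $\tau$ of orders $2,\dots,q$ are $O(1/M)$. Define

$$
\Lambda_j(u)=a_j+b_ju+\mathrm i\kappa\big(u+\tau(j+u)\big)-2\pi\mathrm ik_j,
$$

where the integer $k_j$ makes $|\operatorname{Im}\Lambda_j(0)|\le\pi$. Regarded as a function of $\tau$ near $\tau(j)$, $\Lambda_j$ has derivatives of orders $0,\dots,q$ at that point bounded independently of $\nu$. Those of $e^{\Lambda_j/\nu}-1$ are therefore $O(1/\nu)$.

Interpolate these functions at the points $\tau(j)$, and their conjugate reflections at $-\tau(j)$. All these points are $1$-separated. Fix $\nu$ so large that $|G|\le1/2$ on the circle. By the symmetry of the data, we may replace the coefficients of $G$ by their real parts. Set

$$
p(t)=\operatorname{Re}\Big[e^{-\mathrm i\kappa\tau}\big(1+G(e^{\mathrm i\tau/M})\big)^\nu\Big],\qquad\tau=\tau(t).
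$$

This is a real combination of the $T_i(t/M)$ with $0\le i\le\kappa M$. As $\tau$ runs from $0$ to $\pi M$, the phase $\kappa\tau-\nu\operatorname{Arg}(1+G)$ runs continuously from $0$ to $\pi\kappa M$. Hence $p$ has $\kappa M$ distinct real zeros.

By construction, $p(j+u)$ agrees with $e^{a_j+b_ju}\cos\kappa u$ through order $q-1$. As a function of $\tau$, $p$ is bounded by $2^\nu$ and has frequencies at most $\kappa$. Bernstein's inequality bounds its derivatives, and Taylor's theorem gives (VII.5). □

### C. MANY EXPONENTIALS IN ONE SIMPLE POLYNOMIAL

In Parts C and D, $n\ge2$ and $d=n-1$. Let $\gamma=1/5$ if $n=2$, and $\gamma=1/n$ if $n\ge3$. For a large integer $Q$, put

$$
L=Q^2,\quad\theta=Q^{-1/(10n)},\quad\ell=\Big\lfloor\tfrac1{20}\log_2\tfrac1\theta\Big\rfloor,\quad U=4^\ell,\quad\Delta=\ell\lceil1/\theta\rceil .
$$

Let $H$ be a multiple of $U\Delta$ in $[Q^\gamma,2Q^\gamma]$.

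Choose $\Sigma\subset\{1,\dots,Q\}^d$ with $S=|\Sigma|\asymp Q^{d-1/2}/\sqrt{\log Q}$, such that every nonzero vector is a difference of two elements of $\Sigma$ in at most $SQ^{-1/3}$ ways. A random subset of density $\varrho=(Q\log Q)^{-1/2}$ works. Indeed, the pairs with a given difference split into two families of disjoint pairs. Chernoff's inequality then bounds all the counts by $O(\varrho^2Q^d+\log Q)$ with high probability.

Put $K=SL$. Comparing exponents gives

$$
U\le\theta^{-1/10},\qquad U\Delta\le\sqrt H,\qquad H^2\theta^{-1}\log Q\le S.\tag{VII.6}
$$

We work on the cube $Z=[0,L]^n$ with the lattice

$$
\Gamma=\{(Qa,b):a\in\{0,\dots,Q\}^d,\ b\in\{0,\dots,L\}\}.
$$

Let $\Gamma_X$ be the part of $\Gamma$ with $a\in X$. For $s\in\Sigma$ put $\omega_s=(s/Q,1)$. For $v=(Qa,b)\in\Gamma$, the number $\langle\omega_s,v\rangle=\langle s,a\rangle+b$ is an integer in $[0,nL]$.

**Lemma 5:** *The set $\{0,\dots,Q\}^d$ can be partitioned into $O(Q^d/S)$ sets $X$ with the following property. Let $\beta_v^0,\beta_v^1$, $v\in\Gamma_X$, be real numbers of modulus at most $2U^2\log Q$. Then there are signs $\epsilon_v$ and tables $\psi^0,\psi^1:\Sigma\times\mathbb Z\to\mathbb R$, with $|\psi^j|\le\theta^{-3/4}S^{-1/2}$, such that the vectors*
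$$\Psi_v^j=\sum_{s\in\Sigma}\psi^j(s,\langle\omega_s,v\rangle)\,\omega_s$$
*and their last coordinates $\Psi^j_{v,n}$ satisfy, for $j=0,1$,*

$$
\|\Psi_v^j\|_\infty\le\theta^{-3/4}\quad(v\in\Gamma),\qquad|\Psi_{v,n}^j-\epsilon_v\beta_v^j|\le\theta^{1/4}\quad(v\in\Gamma_X).\tag{VII.7}
$$

*Proof:* Fix a prime $p\in(L,2L]$ and write $e_p(t)=e^{2\pi\mathrm it/p}$. For $\xi\in\mathbb Z_p$ put $V_{a,\xi}=(e_p(\xi\langle s,a\rangle))_{s\in\Sigma}$. Call $X\subset\mathbb Z^d$ *good* if, for each $a\in X$, all but a fraction $\theta$ of the $\xi$ satisfy

$$
\operatorname{dist}\big(V_{a,\xi},\operatorname{span}\{V_{a',\xi}:a'\in X\setminus\{a\}\}\big)^2\ge S/4.\tag{VII.8}
$$

Subsets and translates of good sets are good.

*Step 1: few vectors lie near a given subspace.* Call $\xi$ regular if the points $j\xi/p$, $0\le j\le2Q$, are $\theta^2/Q$-separated modulo $1$. The fraction of irregular $\xi$ is at most $2Q(2\theta^2/Q+1/p)\le5\theta^2$.

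Let $\xi$ be regular, and let $\Pi$ be an orthogonal projection of rank at most $S/2$. Grouping its entries by the difference of their indices gives

$$
\|\Pi V_{a,\xi}\|^2=\operatorname{rank}\Pi+\sum_{m\ne0}c_me_p(\xi\langle m,a\rangle).
$$

By Cauchy–Schwarz and the choice of $\Sigma$, we have $\sum|c_m|^2\le SQ^{-1/3}\operatorname{rank}\Pi\le S^2Q^{-1/3}$.

The large sieve [14] states that, for points $t_j$ that are $\delta$-separated modulo $1$,
$$\sum_j\Big|\sum_{|m|<Q}c_me^{2\pi\mathrm imt_j}\Big|^2\le(2Q+\delta^{-1})\sum_m|c_m|^2 .$$
Apply it in each of the $d$ coordinates. It follows that $\|\Pi V_{a,\xi}\|^2>3S/4$ for at most

$$
16(3Q/\theta^2)^dQ^{-1/3}\le\theta^3Q^d
$$

points $a\in\{0,\dots,2Q\}^d$. Here we used $\theta^{-(2d+3)}\le Q^{1/4}$.

*Step 2: the partition.* Let $Y\subset\{0,\dots,2Q\}^d$ have at least $\theta Q^d$ points, and sample $\lfloor S/2\rfloor$ of them independently and uniformly. Fix one sample, and condition on the others and on a uniform $\xi$. By Step 1, its squared distance from the span of the others is below $S/4$ with overall probability at most $6\theta^2$.

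By Markov's inequality, this failure occurs for more than a fraction $\theta$ of the $\xi$ with probability at most $6\theta$. In some outcome, therefore, at least half of the samples avoid this event. They are necessarily distinct, and they form a good set.

Removing such sets repeatedly, we cover all but $\theta Q^d$ points of $\{0,\dots,2Q\}^d$ by $O(Q^d/S)$ good sets. Translate the whole family by $-a'$, with $a'$ uniform in $\{0,\dots,Q\}^d$. A given point of $\{0,\dots,Q\}^d$ is missed with probability at most $\theta$. Since $\theta^{10n^2}=Q^{-n}$, some $10n^2$ translates cover every point. Passing to subsets gives the partition.

*Step 3: an approximate inverse.* For a good set $X$, define $\mathsf A:\mathbb R^{\Sigma\times\mathbb Z_p}\to\mathbb R^{X\times\mathbb Z_p}$ by
$$(\mathsf A\psi)(a,b)=\sum_s\psi(s,\langle s,a\rangle+b).$$
Let $\delta_0$ be the coordinate vector of $(a_0,b_0)$. Whenever (VII.8) holds for $a_0$ and $\xi$, there is a vector $c_\xi$ with $\|c_\xi\|^2\le4/S$ and $\sum_sc_\xi(s)V_{a,\xi}(s)=\mathbf 1_{a=a_0}$ for all $a\in X$. Sum over these $\xi$ to define
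$$\psi(s,t)=\operatorname{Re}\frac1p\sum_\xi c_\xi(s)e_p(\xi(t-b_0)).$$
Parseval's identity gives $\|\psi\|^2\le4/S$ and $\|\mathsf A\psi-\delta_0\|^2\le\theta$.

Put $\mathsf R=\mathsf A^T(\mathsf A\mathsf A^T+\theta S\mathsf I)^{-1}$ and $\mathsf E=\mathsf I-\mathsf A\mathsf R$. The singular value decomposition shows that $\mathsf E$ is symmetric and that
$$\|\mathsf E\|\le1,\qquad\|\mathsf R\|\le(\theta S)^{-1/2},\qquad\|\mathsf E\mathsf A\|\le\tfrac12\sqrt{\theta S}.$$
Hence $\|\mathsf E\delta_0\|\le\|\delta_0-\mathsf A\psi\|+\|\mathsf E\mathsf A\psi\|\le2\sqrt\theta$. Thus every row of $\mathsf E$ has norm at most $2\sqrt\theta$.

*Step 4: the signs.* Extend $\beta^j$ by zero to $X\times\mathbb Z_p$, take independent random signs $\epsilon_v$, and set $\psi^j=\mathsf R(\epsilon\beta^j)$, extended periodically. The entries of $\psi^j$, the coordinates of $\Psi_v^j$, and the errors $\Psi^j_{v,n}-\epsilon_v\beta^j_v$ are linear functionals of $\epsilon\beta^j$. Their norms are at most $(\theta S)^{-1/2}$, $\theta^{-1/2}$ and $2\sqrt\theta$, respectively.

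By Hoeffding's inequality, such a functional exceeds its norm times $2U^2\log^2Q$ in modulus with probability at most $2e^{-(\log Q)^2/2}$. There are only $Q^{O(1)}$ functionals, and $4U^2\log^2Q\le\theta^{-1/4}$. So some choice of signs satisfies all the bounds. □

For a lattice point $v$ and an integer $0\le u<U$, define the *block*

$$
B_{v,u}=v+H^{-1}\big([0,1)^d\times[u\Delta,u\Delta+\ell)\big).
$$

**Lemma 6:** *With the data and signs of Lemma 5, there are functions $F_+,F_-$ on $Z$, each within $e^{-K}$ of a simple polynomial, such that $|F_\pm|\le e^{O(H)}$ and*

$$
F_\pm(z)=\exp\big(\pm\epsilon_v(\beta_v^0+u\beta_v^1)+O(\theta^{1/10})\big)\qquad(z\in B_{v,u}\cap Z,\ v\in\Gamma_X).\tag{VII.9}
$$

*Proof:* We construct $F_+$. Negating the tables gives $F_-$. Let $q=6n^2$. For each $s\in\Sigma$, apply Lemma 4 on $[0,nL]$ with $a_j=\psi^0(s,j)$ and $b_j=(H/\Delta)\psi^1(s,j)$. These numbers lie in $[-1,1]$ by (VII.6). Call the resulting polynomial $p_s$.

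Then $\prod_sp_s(\langle\omega_s,z\rangle)$ is an $O(K)$-product, bounded by $e^{O(S)}$ on $Z$. If $v\in\Gamma$ and $\|\zeta\|$ is below a small constant, its value at $v+\zeta$ is

$$
\exp\Big(\Psi^0_{v,n}+\frac H\Delta\langle\Psi_v^1,\zeta\rangle+S\Phi(\zeta)+O(S\|\zeta\|^q)\Big).\tag{VII.10}
$$

Here $\Phi$ is the Taylor polynomial of degree $q-1$ of $S^{-1}\sum_s\log\cos(\kappa\langle\omega_s,\zeta\rangle)$. It has bounded coefficients and does not depend on $v$.

We first cancel $\Phi$. The powers $\langle a,\zeta\rangle^j$ with $a\in\{0,\dots,q\}^n$ span the forms of each degree $j<q$. Hence $\Phi(\zeta)=\sum_a\Phi_a(\langle a,\zeta\rangle)$, where the $\Phi_a$ are univariate polynomials with bounded coefficients. Choose real $1$-periodic trigonometric polynomials $\mu_a$, of bounded degree and with bounded coefficients, that agree with $e^{-\Phi_a}$ through order $q-1$ at zero. Put
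$$G(z)=\prod_sp_s(\langle\omega_s,z\rangle)\prod_a\mu_a(\langle a,z\rangle)^S .$$
Since every $\langle a,v\rangle$ is an integer, $G$ satisfies (VII.10) without the term $S\Phi$. Also $|G|\le e^{O(S)}$ on $Z$. Writing $z=v+\zeta$ with $v$ a nearest point of $\Gamma$, and using (VII.7), we get

$$
|G(z)|\le\exp\big(O(H)+O(S\min\{1,\|\zeta\|\}^q)\big).\tag{VII.11}
$$

Next we remove the growth away from the lattice. Let
$$J_i(z)=\Big(\frac{\sin\pi z_i}{Q\sin(\pi z_i/Q)}\Big)^2\quad(i\le d),\qquad J_n(z)=\cos^2\pi z_n .$$
These normalized Fejér kernels take values in $[0,1]$ and satisfy $1-J_i\asymp\min\{1,|\zeta_i|\}^2$. Their frequencies are at most $2\pi$, and their Fourier coefficients are nonnegative with sum $1$. For a large constant integer $\nu$, define
$$F_+=G\prod_{i=1}^n\big(1-(1-J_i)^{q/2}\big)^{\nu S}.$$
The new factor is at most $\exp(-c\nu S\min\{1,\|\zeta\|\}^q)$, so (VII.11) gives $|F_+|\le e^{O(H)}$. For small $\zeta$, the new factor equals $\exp(O(S\|\zeta\|^q))$.

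On $B_{v,u}$ we have $\|\zeta\|=O(H^{-1/2})$, and hence $S\|\zeta\|^q=O(1/Q)$. Moreover,
$$\frac H\Delta\langle\Psi^1_v,\zeta\rangle=u\Psi^1_{v,n}+O(\theta^{-3/4}\ell/\Delta)=u\Psi^1_{v,n}+O(\theta^{1/4}).$$
Now (VII.7) and $U\theta^{1/4}\le\theta^{1/10}$ give (VII.9).

Finally, $F_+$ is an $O(K)$-product times boundedly many trigonometric sums, each in one linear form. In the variable $z/L$, these sums have frequencies $O(SL)=O(K)$ and coefficient sums $e^{O(S)}$. Lemma 3(i) gives the simple approximant. □

### D. THE UPPER BOUND

Put $\chi=(n+\frac12)/(2+\gamma)$. Then $\chi=25/22$ for $n=2$, and $\chi=n/2$ for $n\ge3$. The next lemma reproduces about $D^n$ arbitrary bits, uniformly on the cube, with $O(D^n/\log D)$ affine factors.

**Lemma 7:** *Fix a Lipschitz function $b:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$. For large real $D$, any $\tau\in\mathbb R^n$ and any bits $c_i\in\{0,1\}$, the function*

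$$
\sum_{i\in\mathbb Z^n}c_i\prod_{j=1}^nb(Dx_j-\tau_j-i_j)\tag{VII.12}
$$

*is within $D^{-c}$ on $[0,1]^n$ of a sum of $O(D^{n-\chi}/\sqrt{\log D})$ many $O(D^\chi/\sqrt{\log D})$-products.*

*Proof:* Take $Q=\lceil(4D)^{1/(2+\gamma)}\rceil$. Then $4D\le HL=O(D)$, $\ell\asymp\log D$ and $K\asymp D^\chi/\sqrt{\log D}$. Put $z=(Dx-\tau+i^0)/H$, choosing $i^0\in\mathbb Z^n$ so that the unit cube maps into $[Q,L]^n$. Each cell $H^{-1}(i+[0,1)^n)$ now carries one bit and one bump.

*Step 1: dividing the cells.* Consider the integer vectors $\sigma$ with $0\le\sigma_j<QH$ for $j\le d$, and
$$\sigma_n=\ell j'+U\Delta j'',\qquad0\le j'<\Delta/\ell,\quad0\le j''<H/(U\Delta).$$
There are $(QH)^dH/(U\ell)$ of them. Each cell meeting $[Q,L]^n$ lies in exactly one set $\sigma/H+B_{v,u}$ with $v\in\Gamma$ and $0\le u<U$.

Fix $\sigma$ and a set $X$ from Lemma 5. Translate by $-\sigma/H$, which keeps the domain inside $Z$. We approximate the part of (VII.12) supported on the blocks $B_{v,u}$ with $v\in\Gamma_X$. Each block carries a word in $\{0,1\}^\ell$.

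*Step 2: tables of words.* There are maps $\pi_1,\dots,\pi_{2U}:\{0,\dots,U-1\}\to\{0,1\}^\ell$ with the following property. For every assignment of words to the positions $u$, the positions can be matched to distinct indices $t$ so that $\pi_t(u)$ is the assigned word.

To prove this, choose all values independently and uniformly, and put $B=2^\ell$, so that $U=B^2$. If Hall's condition fails, then some $j$ positions, with some assigned words, have all their possible partners in a set of $j$ indices. The probability that this happens is at most
$$\sum_{j=1}^U(UB)^j(2U)^j(1-1/B)^{jU}\le\sum_{j\ge1}(2B^5e^{-B})^j<1.$$

*Step 3: selecting a position.* Choose such a matching at every $v\in\Gamma_X$, and fix $t$. Let $u_v$ be the position matched to $t$ at $v$, and let $u_v=U$ if there is none. Apply Lemma 6 with
$$\beta_v^0=(U^2-u_v^2)\log Q,\qquad\beta_v^1=2u_v\log Q.$$
Put $\varpi_u=Q^{-u^2-U^2}$. Then $\varpi_ue^{\beta_v^0+u\beta_v^1}=Q^{-(u-u_v)^2}$ and $\varpi_ue^{-\beta_v^0-u\beta_v^1}\le1/Q$. Whatever the sign $\epsilon_v$ is, we therefore have on $B_{v,u}$

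$$
\varpi_u(F_++F_-)=\mathbf 1_{u=u_v}\big(1+O(\theta^{1/10})\big)+O(1/Q).\tag{VII.13}
$$

*Step 4: masks.* Define functions with values in $[0,1]$ by
$$\phi_j(z_j)=\sum_{a\in\mathbb Z}b(H(z_j-Qa))\qquad(1\le j\le d),$$
$$\phi_n(z_n)=\sum_{a\in\mathbb Z}\sum_{u=0}^{U-1}\varpi_u\sum_{i=0}^{\ell-1}\pi_t(u)_i\,b\big(H(z_n-a)-u\Delta-i\big).$$
Let $\phi_0(z_1,\dots,z_d)$ be the $2L$-periodic indicator of $\bigcup_{a\in X}(Qa+[-Q/2,Q/2)^d)$.

Put $l=H\lceil\log Q\rceil$. For $0<\delta\le L$ and $M=\lceil10L/\delta\rceil$, consider the $2L$-periodic kernel
$$\Big(\frac{\sin(M\pi s/2L)}{M\sin(\pi s/2L)}\Big)^{2l}.$$
It has frequencies $O(l/\delta)$. It is at most $(\delta/(10|s|))^{2l}$ for $\delta\le|s|\le L$, and at least $0.8^{2l}$ for $|s|\le2L/(\pi M)$. After normalization, its mass outside $[-\delta,\delta]$ is thus at most $e^{-l}$.

Convolve $\phi_1,\dots,\phi_n$ with the normalized kernel for $\delta=\theta/H$. Convolve $\phi_0$ in each variable with the one for $\delta=Q/4$. Call the results $\tilde\phi_j$, and put
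$$\Theta_t=(F_++F_-)\,\tilde\phi_0\tilde\phi_1\cdots\tilde\phi_n.$$

Recall that $b$ vanishes near the ends of $[0,1]$. Outside all the blocks, one of $\tilde\phi_1,\dots,\tilde\phi_n$ is therefore $O(e^{-l})$. On a block with $v\notin\Gamma_X$, we have $\tilde\phi_0=O(e^{-l})$. In both cases $|\Theta_t|\le e^{O(H)-l}\le e^{-H}$.

On a block $B_{v,u}$ with $v\in\Gamma_X$, the product of the masks equals $\varpi_u(\phi_{t,u}+O(\theta))+O(e^{-l})$. Here $\phi_{t,u}$ is the sum of the bumps of that block with bits $\pi_t(u)$. Exactly one $t$ has $u_v=u$, and for that $t$ the word $\pi_t(u)$ is correct. By (VII.13), $\sum_t\Theta_t$ equals (VII.12) on this block up to $O(\theta^{1/10})$.

*Step 5: the cost.* In the variable $z/L$, all the masks have coefficient sums $Q^{O(1)}$. The masks $\tilde\phi_1,\dots,\tilde\phi_n$ have frequencies $O(LlH/\theta)=O(K)$ by (VII.6), so Lemma 3(i) applies to them. The frequencies of $\tilde\phi_0$ are bounded by some $m\asymp lQ$. Since $K\asymp Q^{d+3/2}/\sqrt{\log Q}$, $d\gamma<1$ and $\gamma\le1/3$, we have $m^d\le K$ and $ml\le K$. So Lemma 3(ii) applies to $\tilde\phi_0$. Hence $\Theta_t$ is within $e^{-H}$ of a simple polynomial.

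The number of triples $(\sigma,X,t)$ is

$$
O\Big(\frac{(QH)^dH}{U\ell}\cdot\frac{Q^d}{S}\cdot U\Big)=O\Big(\frac{(HL)^n}{K\ell}\Big)=O\Big(\frac{D^{n-\chi}}{\sqrt{\log D}}\Big).
$$

Every point lies in the blocks of just one pair $(\sigma,X)$. The total error is therefore $O(\theta^{1/10})+Q^{O(1)}e^{-H}\le D^{-c}$. □

*Proof of Theorem 1(i):* Choose integers $j_0<j_1$ with $2^{j_0}\asymp N^{1/n}$ and $2^{j_1}\asymp(N\log N)^{1/n}$, and put $K=2^{j_1\chi}/\sqrt{\log N}$. Then $c\sqrt N\le K\le N$, and $K\asymp\sqrt N$ when $n\ge3$.

Using a smooth cutoff, replace $f$ by a periodic function that agrees with it on the cube and has Hölder norm $O(1)$. Let $f_0$ be its tensor-product de la Vallée Poussin mean of degree $\asymp2^{j_0}$. The remainder $f_1=f-f_0$ has Hölder norm $O(1)$ and uniform norm $O(2^{-j_0r})$ [15]. Apply Lemma 3(ii) with $m\asymp2^{j_0}$ and $l=C\log N$, which is allowed because $\chi>1$. For large $C$, it approximates $f_0$ within $2^{-j_1r}$ by $O(N/K)$ many $O(K)$-products.

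Let $\mathcal B$ be the cardinal B-spline of order $\rho=\lceil r\rceil+1$, supported on $[0,\rho]$. Let $\mathcal V_j$ consist of the combinations, with bounded coefficients, of its tensor-product translates on the grid $2^{-j}\mathbb Z^n$. We use the following standard facts [15], [16]:

- The spaces $\mathcal V_j$ are nested, and the translates form a nonnegative partition of unity.
- The coefficients of a spline are at most $C$ times its uniform norm.
- There is $u_j\in\mathcal V_j$ with $\|f_1-u_j\|_\infty=O(2^{-jr})$.

Set $\tilde u_{j_0-1}=0$ and $\tilde u_j=\tilde u_{j-1}+2^{-jr}s_j$, where $s_j$ is obtained by rounding the coefficients of $2^{jr}(u_j-\tilde u_{j-1})$ to integers. Then $\|\tilde u_j-u_j\|_\infty\le2^{-jr}$. So all these integers are $O(1)$, and
$$f_1=\sum_{j=j_0}^{j_1}2^{-jr}s_j+O(2^{-j_1r}).$$

Split $s_j$ according to the value of the coefficient and the residue of its index modulo $2\rho$. This gives $O(1)$ bounded multiples of functions (VII.12), with $D=2^j/(2\rho)$ and $b(t)=\mathcal B(2\rho(t-\frac14))$. Apply Lemma 7 to each. The errors total $O(2^{-j_0(r+c)})=O(2^{-j_1r})$, and the numbers of products are bounded by a geometric series with sum $O(N/K)$. Thus $f$ is within $C(N\log N)^{-r/n}$ of a sum of $T=O(N/K)$ many $K'$-products, where $K'\asymp K$ is an integer.

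Place these products in the modules $K',\dots,K'+T-1$, padding with constant factors, and prune all other modules. Since $T=O(K)$, the order is $O(K)$ and the size is $O(N)$.

It remains to bound the weights. Every nonzero $a\in\mathbb R^{n+1}$ satisfies
$$\int_{[0,1]^n}\log|\langle a,\bar x\rangle|\,dx\ge\log\|a\|-C.$$
This is immediate if $|a_0|\ge2\sum_{j\ge1}|a_j|$. Otherwise, integrate first in the variable with the largest coefficient and use $\int_0^1\log|t-t_0|\,dt\ge-2$.

A nonzero module has $i\ge K'$ factors and modulus at most $e^{K'}$, so $\prod_j\|w_{ij}\|\le e^{(C+1)i}$. Rescaling its factors to equal norms leaves it unchanged and gives $\|w_{ij}\|\le e^{C+1}$. By (III.2), $\Omega(w)=O(N)$. Finally, replace $N$ by a small constant multiple of $N$ and apply (VII.1). □

### E. NETWORK ORDER AND TRAINING

*Proof of Theorem 2:* A network of order $k$ has size at most $k^2$, so the case $n\ge3$ follows from Theorem 1.

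Let $n\le2$. Jackson's theorem gives a polynomial of degree $m$ within $Cm^{-r}$ of $f$. For $n=2$ it is a sum of $m+1$ ridge polynomials of degree at most $m$, because powers of $m+1$ pairwise independent linear forms span the forms of each degree up to $m$. By (VII.4), it fits in a network of order $3m+1$. For $n=1$ it fits in the modules $m$ and $m+1$. This proves the upper bounds.

Conversely, take $f=ck^{-r}\sin(4\pi kx_1)$. On each line parallel to the $x_1$-axis, a polynomial of degree at most $k$ has no sign change inside at least $k$ of the $2k$ periods. In each such period, it is zero or has the wrong sign throughout one half. By (VII.1), the $L^1$ error is at least $ck^{-r}$. A network of size $N$ has degree at most $N$, which gives the last lower bound. □

*Proof of Theorem 3(i):* Put $N=\lceil N_A(\log A)^{-2r/(2r+n)}\rceil$, so that $A(N\log N)^{-2r/n}\asymp N$. The network of Theorem 1(i) uses only modules with $i\le N\le k$, and it has $E_f(w)=O(N)$.

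For the lower bound, choose $D$ in the proof of Theorem 1(ii) so that $A_1/D$ is an integer. This is possible because this ratio tends to infinity. A fixed fraction of the samples is then a disjoint union of sets $\{(i+\tau)/D:i\in I\}$ with $\tau\in[1/3,2/3]^n$. If $\Omega(w)\le N$, then (VII.3) and (VII.1) give $E_{f_\sigma}(w)\ge cAD^{-2r}\ge cN$. Otherwise $E_{f_\sigma}(w)\ge\lambda N$. □

*Proof of Theorem 3(ii):* We combine Lemma 1 with the antipodal argument of DeVore, Howard and Micchelli [17]. Put $N=N_A$. If $\Omega(w)\le N$, then $w^\sharp$ has at most $W$ nonzero coordinates, for an integer $W\asymp N$ independent of $k$. A Vandermonde matrix $\mathsf V$ with $2W$ rows and distinct nodes is injective on such vectors. In (VII.2), choose $D$ so that $4W\le M=O(N)$ and $A_1/D$ is an integer.

As in [18], for $u$ on the unit sphere of $\mathbb R^{2W+1}$, cut $[0,M]$ into consecutive intervals of lengths $Mu_j^2$ and give them the signs of the $u_j$. Let $\sigma(u)$ list the means of this step function on the $M$ unit intervals. The map $\sigma$ is continuous and odd, and at least $M/2$ coordinates of $\sigma(u)$ equal $\pm1$.

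Since $\alpha>0$, the iterate $w^m$ depends continuously on the outputs $O^a$. Apply the Borsuk–Ulam theorem to the map $u\mapsto\mathsf V\,(w^m(f_{\sigma(u)}))^\sharp$. It gives $f=f_{\sigma(u)}$ such that the iterates $w$ for $f$ and $w'$ for $-f$ satisfy $\mathsf Vw^\sharp=\mathsf V(w')^\sharp$.

If one of the two penalties exceeds $N$, the corresponding objective exceeds $\lambda N$. Otherwise $w^\sharp=(w')^\sharp$, and so
$$\|\varphi_w-\varphi_{w'}\|_\infty\le8(3/4)^{\sqrt N}\le c_0D^{-r}.$$
At a fixed fraction of the samples we have $|f|=c_0D^{-r}$. At each of them, one of $|f-\varphi_w|$ and $|-f-\varphi_{w'}|$ is at least $c_0D^{-r}/2$. Hence $E_f(w)+E_{-f}(w')\ge cAD^{-2r}\ge cN$, which proves the first assertion.

We have shown that the compact sets $\{\sigma\in[-1,1]^I:E_{f_\sigma}(w^m)\ge cN_A\}$ are nonempty, with $c$ independent of $m$. Under A4 they decrease with $m$, so they have a common point. This point gives the required target, and part (i) gives the stated ratio. □
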